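# A DUALITY THEORY, UP TO LOGARITHMIC FACTORS, FOR MULTISTAGE DESIGNS FOR TESTING A NORMAL LINEAR HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

We ask how many observations are needed to test $s$ linear restrictions in a normal linear model when the design may be randomized and chosen in stages. The variance is known, designs are approximate, the error probabilities are fixed, and alternatives are separated from the hypothesis in Euclidean distance. For every compact design space and any number of nuisance parameters, the answer for two stages is given, within a factor of order $(1+\log s)^6$, by a convex minimization over normal priors. Up to powers of $1+\log s$, the use of $r$ stages saves at most a factor $r$ over two stages, and any number of stages saves at most a factor $s^{1/4}$ over one randomized stage. Examples attain both factors up to logarithms. On a design space of $p$ points, the number needed by fully sequential designs is determined within a factor of order $(1+\log s)^4\log 2p$.

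*AMS subject classifications.* 62K05, 62L05, 62C20.

*Key words and phrases.* Optimal design, sequential design, linear hypothesis, nuisance parameters, duality, hypercontractivity.

## 1. Introduction

Optimal design began as a theory of testing. Wald (1943) and Ehrenfeld (1955) arrived at D- and E-optimality by studying the power of the usual test of a linear hypothesis. Kiefer (1958) then observed that a random choice among unbalanced designs can be more powerful than the classical optimum. Chernoff (1959) and Albert (1961) found optimal sequential designs in the limit of vanishing error probability, with the model held fixed. That limit discards the effect of the dimension, which may dominate at conventional error probabilities.

For estimation there is a complete duality theory. Pukelsheim and Titterington (1983), cited below as [PT], develop it for an arbitrary compact convex set of information matrices and an arbitrary parameter subsystem. They remark that their general counterpart of G-optimality need not have a statistical meaning. We keep their setting and seek a dual problem which determines the sample size of the best test, with the optimization extending over multistage designs. The dual variable will be the covariance of a nearly least favourable prior.

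Let $N_r$ be the least size of an $r$-stage randomized approximate design for testing $s$ restrictions, under the normality and separation assumptions of Section 2. Put $N_\infty=\inf_rN_r$ and $\ell=1+\log s$, and write $\lesssim$ for an inequality up to an absolute constant. Our main result is

$$\frac1{r\omega}\lesssim N_r\lesssim\frac{\ell^6}{\omega}\qquad(r\ge2),$$

where $\omega$ is the value of an explicit convex problem. We also prove $N_1\lesssim\ell^4s^{1/4}N_\infty$. Here $s^{1/4}$ may be replaced by $\log 2p$ if the design space has $p$ points.

For a given design, minimax detection is treated by Ingster and Suslina (2003). Our one-stage bounds, needed for comparison, follow their second-moment approach. Arias-Castro (2012) and Castro (2014) study adaptive detection on particular design spaces, and Adusumilli (2023) finds optimal tests after a given sequential experiment. Maiti, Xu and Jamieson (2026) examine when adaptation yields polynomial gains in the different problem of selecting a best arm.

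The closest work concerns tests of discrete distributions under information constraints. Acharya, Canonne and Tyagi (2020) give a Frobenius-norm lower bound for nonadaptive protocols. Acharya, Canonne, Liu, Sun and Tyagi (2022) give an adaptive lower bound and an example with a fourth-root gain. The exponent $1/4$ therefore has a precedent. The principal addition here is an upper bound which matches the lower bound in every model, up to logarithms, when the number of stages is bounded.

Section 2 states the problem and its dual. Section 3 derives the lower bounds. Section 4 establishes three properties of normal shift experiments, from which Section 5 obtains the duality theorem. Section 6 shows that the factors $r$ and $s^{1/4}$ are needed.

## 2. The testing problem and its dual

Let $\mathcal M$ be a compact convex set of nonnegative definite $k\times k$ matrices which contains a positive definite matrix $M_0$. Let $K$ be $k\times s$ of rank $s$, and put $\theta=K'\beta$. We test

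$$\theta=0\qquad\text{against}\qquad|\theta|\ge1,$$

where $|\cdot|$ is the Euclidean norm. Any other positive definite quadratic separation is absorbed into $K$.

A *stage* with design $M\in\mathcal M$ and size $t\ge0$ produces the sufficient statistic $Z\sim N(tM\beta,tM)$. An *$r$-stage procedure of size $n$* performs $r$ stages and then accepts or rejects. Each pair $(t_i,M_i)$ may depend on earlier observations and on auxiliary randomization, and $\sum t_i\le n$ always. The number $N_r$ is the infimum of the sizes for which both error probabilities can be held to $1/4$, uniformly in $\beta$.

For error variance $v$ and separation $\delta$, all sizes are multiplied by $v/\delta^2$. Our lower bounds apply directly to exact designs. Conversely, by Carathéodory's theorem and upward rounding, a stage can be carried out exactly with at most $k(k+1)/2+1$ additional runs.

Choose coordinates in which $\beta=(\theta,\nu)$. The information matrix for $\theta$ is $J(M)=M_{11}-M_{12}M_{22}^-M_{21}$, or equivalently

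$$u'J(M)u=\min\{\beta'M\beta:K'\beta=u\}.\tag{1}$$

We use (1) even when $\theta$ is not identifiable, because such designs are useful for testing. With $\le$ denoting the Loewner ordering, the set

$$\mathcal C=\{C:0\le C\le J(M)\text{ for some }M\in\mathcal M\}$$

is compact and convex.

The statistic $Z_1-M_{12}M_{22}^-Z_2$ is $N(tJ(M)\theta,tJ(M))$. By a linear transformation and the addition of noise, a stage of size $t$ can therefore supply

$$Y\sim N(t^{1/2}C^{1/2}\theta,I_s)$$

for any chosen $C\in\mathcal C$. We call this a *measurement* $(t,C)$. By sufficiency, finitely many independent measurements can be made in one stage whose size is the sum of theirs.

Define a norm on $R^s$ by $\|u\|^2=\max_{C\in\mathcal C}u'Cu$. Throughout, $G$ is a standard normal vector. For $D\ge0$ set

$$\omega(D)=\max_{C\in\mathcal C}E\|DC^{1/2}G\|,\qquad \tau(D)=\max_{C\in\mathcal C}(\operatorname{tr}DCDC)^{1/2}.$$

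Both functions are convex and positively homogeneous. The dual values are

$$\omega=\min_{D\ge0,\ \operatorname{tr}D=1}\omega(D),\qquad\tau=\min_{D\ge0,\ \operatorname{tr}D=1}\tau(D),\tag{2}$$

and they are positive. For comparison, the E-optimal value in [PT] is the corresponding minimum of $\max_C\operatorname{tr}CD$.

Two standard facts will be needed. By the Gaussian Poincaré inequality, a centred normal vector $X$ satisfies, for any norm,

$$E\|X\|^2\le3(E\|X\|)^2.\tag{3}$$

If $C_*$ maximizes the determinant on $\mathcal C$, then the condition of Kiefer and Wolfowitz (1960) gives $\operatorname{tr}C_*^{-1}C\le s$ for all $C\in\mathcal C$. Hence

$$u'C_*u\le\|u\|^2\le s\,u'C_*u.\tag{4}$$

## 3. Lower bounds from normal priors

Fix an $r$-stage procedure of size $n$ whose error probabilities are at most $1/4$. Fix also $D\ge0$ of trace one.

Under both hypotheses give $\nu$ the prior $N(0,\varepsilon^{-1}I)$, where $\operatorname{diag}(0,\varepsilon I)\le nM_0$. When $\nu$ is integrated out, the likelihood ratio of $\theta$ to $0$ after $i$ stages has the form

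$$\exp(\theta'S_i-\tfrac12\theta'C_i\theta),\qquad C_i=J\Big(\operatorname{diag}(0,\varepsilon I)+\sum_{j\le i}t_jM_j\Big).$$

The $C_i$ are predictable, they increase from $C_0=0$, and $C_r\in2n\mathcal C$.

Expectations below refer to $\theta=0$ unless a prior on $\theta$ is being integrated. The likelihood ratio is a martingale for every $\theta$. Consequently the increment $\Delta S_i$, given the past, is $N(0,\Delta C_i)$. With $a=50$, put

$$X_i=(aD)^{1/2}S_i,\qquad B_i=aD^{1/2}C_iD^{1/2},\qquad X=X_r,\qquad B=B_r.$$

**LEMMA 1.** *The number $Q=E(|X|^2-\operatorname{tr}B)^2+EX'BX$ is at least $1/8$.*

PROOF. Under the alternative let $\theta\sim N(0,aD)$. Then

$$P(|\theta|<1)\le e^{1/2}\det(I+aD)^{-1/2}\le(e/51)^{1/2}<1/4.$$

The test thus rejects with probability at least $9/16$, so the total variation distance between the two marginal laws exceeds $1/4$. Their likelihood ratio $L$ satisfies

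$$2\log L=X'(I+B)^{-1}X-\log\det(I+B)\ge|X|^2-\operatorname{tr}B-X'BX.$$

It follows that $1/4\le E(1-L)_+\le E(-\log L)_+\le(Q^{1/2}+Q)/2$, which forces $Q\ge1/8$. ∎

**THEOREM 1.** *In the setting of Section 2, $N_1\gtrsim1/\tau$, and $N_r\gtrsim1/(r\omega)$ for all $r\ge1$.*

PROOF. If $r=1$, then $Q=3E\operatorname{tr}B^2\le12a^2n^2\tau(D)^2$. In general, orthogonality of martingale differences gives

$$E(|X|^2-\operatorname{tr}B)^2=E\sum_i\{4X_{i-1}'\Delta B_iX_{i-1}+2\operatorname{tr}(\Delta B_i)^2\}.$$

Let $U=\sum_i\Delta X_i'B\Delta X_i$. By the Cauchy–Schwarz inequality, both $\sum_iX_{i-1}'\Delta B_iX_{i-1}$ and $X'BX$ are at most $rU$. Also

$$E\sum_i\operatorname{tr}(\Delta B_i)^2=E\sum_i\Delta X_i'\Delta B_i\Delta X_i\le EU.$$

Therefore $Q\le7rEU$. Since $C_r$ and $\Delta C_i$ lie in $2n\mathcal C$, (3) gives

$$E\Delta X_i'B\Delta X_i\le2na^2E\|D\Delta S_i\|^2\le12a^2n^2\omega(D)^2.$$

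Thus $Q\lesssim r^2n^2\omega(D)^2$. Apply Lemma 1 and minimize over $D$. ∎

To obtain bounds free of $r$ we pass to continuous time. Put $F=(2anD)^{1/2}$ and $\rho=2an\tau(D)$. Then $B\in F\mathcal CF$, and every member of this set has Frobenius norm at most $\rho$. In particular $\operatorname{tr}B\le T$, where $T=s^{1/2}\rho$.

Using independent Brownian bridges, realize $\Delta X_i$ as a Brownian segment of duration $\operatorname{tr}\Delta B_i$. Keep the path constant after the last segment. This gives a continuous martingale $X(u)$, $0\le u\le T$, ending at $X$. Its covariance rate $\dot B(u)$ satisfies $\operatorname{tr}\dot B\le1$ and $\int_0^T\dot B\,du=B$. For a fixed partition $\mathcal I$ of $[0,T]$ into intervals, write

$$U(\mathcal I)=\sum_{I\in\mathcal I}(\Delta_IX)'B(\Delta_IX).$$

The next proof lifts the martingale from $R^s$ to $R^k$ by the minimizer in (1), the relation that also underlies inequality (6) of [PT]. The design used for the lifting is updated by the load-balancing rule of Awerbuch et al. (1995).

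**LEMMA 2.** *If $\mathcal M=\operatorname{conv}\{A_1,\dots,A_p\}$, then $EU(\mathcal I)\lesssim\rho^2(\log2p)^2$.*

PROOF. Let $q=1+\log p$. For $y\in(0,\infty)^p$ put

$$M(y)=\sum_xy_x^{q-1}A_x,\qquad P(y)=M(y)^{-1}KJ(M(y)).$$

Then $K'P=I$ and $P'MP=J(M)$. Define an adapted increasing process by

$$\dot y_x=\operatorname{tr}\{FP(y)'A_xP(y)F\dot B\},\qquad y_x(0)=\rho^2.$$

The right side is smooth in $y$, and

$$\frac d{du}\sum_xy_x^q=q\operatorname{tr}\{FJ(M(y))F\dot B\}.$$

Integrate up to any time, bounding $J(M(y))$ by its value at that time. This value belongs to $(\sum y_x^{q-1})\mathcal C$. The Frobenius bound and Hölder's inequality give

$$\sum y_x^q\le p\rho^{2q}+q\rho^2\sum y_x^{q-1}\le(q+1)\rho^2p^{1/q}\Big(\sum y_x^q\Big)^{1-1/q}.$$

Hence the solution exists on $[0,T]$, and $y_x\le\bar y:=e(q+1)\rho^2$.

Let $V(u)=\int_0^uP(y)F\,dX$, so that $K'V(u)=FX(u)$. By (1),

$$U(\mathcal I)\le\max_x|W_x|^2,\qquad W_x=(A_x^{1/2}\Delta_IV)_{I\in\mathcal I}.$$

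Each stacked vector $W_x$ is the terminal value of a continuous martingale whose quadratic variation has trace at most $\bar y$. The Hessian of $\cosh(\lambda|w|)$ is at most $\lambda^2\cosh(\lambda|w|)I$. As in Pinelis (1994), Itô's formula therefore yields

$$E\cosh(\lambda|W_x|)\le e^{\lambda^2\bar y/2},\qquad P(|W_x|\ge t)\le2e^{-t^2/(2\bar y)}.$$

A union bound gives $E\max_x|W_x|^2\lesssim\bar y\log2p$. ∎

**THEOREM 2.** *In the setting of Section 2, $N_\infty\gtrsim1/(\ell g\tau)$ for each of the following choices of $g$:*

(a) *$g=s^{1/4}$, in every model;*

(b) *$g=\log2p$, if $\mathcal M$ is the convex hull of $p$ matrices;*

(c) *$g=1$, if $k=s$ and $\mathcal M$ is the convex hull of matrices of rank at most one.*

PROOF. We first show $EU(\mathcal I)\lesssim g^2\rho^2$. Since $B\le\rho I$, we always have $EU(\mathcal I)\le\rho E\operatorname{tr}B$, which settles (a). Case (b) is Lemma 2. In case (c) the largest trace on $F\mathcal CF$ is attained at a matrix of rank one, so $\operatorname{tr}B\le\rho$.

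Now use the dyadic argument of Rademacher and Menshov. Let $m=\lceil\log_2s\rceil$, and let $\mathcal I_j$ divide $[0,T]$ into $2^j$ equal intervals. For $u<T$, the vector $X(u)$ is the sum of at most one increment from each of $\mathcal I_1,\dots,\mathcal I_m$ and a remainder of mean square at most $T2^{-m}$. Therefore

$$E(|X|^2-\operatorname{tr}B)^2=4E\int_0^TX(u)'\dot B X(u)\,du\le4(m+1)\Big\{\sum_{j=1}^mEU(\mathcal I_j)+T^22^{-m}\Big\}.$$

Here $T^22^{-m}\le\rho^2$. Moreover $X'BX=U(\mathcal I_0)$. Thus $Q\lesssim\ell^2g^2\rho^2$, and the result follows from Lemma 1 on minimizing over $D$. ∎

These bounds use normal priors only. To match them, we must show that no prior is much harder to detect than its second moments suggest.

## 4. Three properties of normal shift experiments

Let $U,U^*$ be jointly normal standard vectors with cross-covariance $\eta I$. Nelson's (1973) inequality states that

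$$\big\|E\{h(U^*)\mid U\}\big\|_{L^2}\le\|h(U^*)\|_{L^{1+\eta^2}}.\tag{5}$$

For $\eta=1/2$ and nonnegative $h_1,h_2$, Borell's (1982) reverse inequality gives

$$Eh_1(U)h_2(U^*)\ge\{Eh_1(U)^{1/2}\}^2\{Eh_2(U^*)^{1/2}\}^2.\tag{6}$$

In this section $\pi$ is a probability distribution of $\theta$, and $m_\theta\in R^s$ is bounded and measurable. The likelihood ratio of the mixture of the laws $N(m_\theta,I)$ to $N(0,I)$ is

$$L(y)=\int\exp(m_\theta'y-\tfrac12|m_\theta|^2)\,d\pi.$$

The first lemma says that the alternatives missed by the likelihood ratio test obey a Bessel inequality once the signal has been halved.

**LEMMA 3.** *Suppose that $P\{L(m_\theta+G)\le H\}\ge1/2$ for all $\theta$ in a measurable set $\Theta'$. Then, for every square integrable $h$,*

$$\int_{\Theta'}\{E|h(\tfrac12m_\theta+G)|\}^2d\pi\le4H\,Eh(G)^2.$$

PROOF. Let $Y\sim N(m_\theta,I)$ and $Y^*=(Y+\sqrt3G)/2$, with $G$ independent of $Y$. For $\theta\in\Theta'$, (6) gives

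$$E_\theta\big[1\{L(Y)\le H\}h(Y^*)^2\big]\ge\tfrac14\{E|h(\tfrac12m_\theta+G)|\}^2.$$

The integral of the left side over all $\theta$ is $E_0[L(Y)1\{L(Y)\le H\}h(Y^*)^2]$. This is at most $HEh(G)^2$. ∎

Next we show that, under such an inequality, a large response to an infinitesimal signal cannot be cancelled at all finite strengths. The polynomial argument is adapted from Pisier's bound on the K-convexity constant; see Pisier (1989, Chapter 2).

**LEMMA 4.** *Assume that $\int\{Eh(\frac12m_\theta+G)\}^2d\pi\le H_2Eh(G)^2$ for all polynomials $h$. Let $\varphi(y)$ and $z_\theta$ be measurable vectors with $\sup|\varphi|\sup|z_\theta|\le H_1$, and put*

$$\Phi(\eta)=\int E\,z_\theta'\varphi(\eta m_\theta+G)\,d\pi.$$

*Let $d\ge1$ be an integer with $2^d\ge H_1H_2^{1/2}$. If $0<\eta_0\le1/4$ and the average of $\Phi^2$ on $[-\eta_0,\eta_0]$ is at most one, then*

$$|\Phi'(0)|\le4d^{3/2}/\eta_0.$$

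PROOF. Let $\varphi_j$ be the Hermite component of $\varphi$ of degree $j$. The function $m\mapsto E\varphi_j(m+G)$ is homogeneous of degree $j$. Since $m_\theta$ is bounded, we may integrate term by term to obtain

$$\Phi(\eta)=\sum_{j\ge0}c_j(2\eta)^j,\qquad c_j=\int z_\theta'E\varphi_j(\tfrac12m_\theta+G)\,d\pi.$$

The assumption, applied to each coordinate of $\varphi_j$, gives $|c_j|\le H_1H_2^{1/2}$. On $[-\eta_0,\eta_0]$, the Taylor polynomial of degree $d$ thus differs from $\Phi$ by at most one. Its root mean square there is at most two.

The Legendre polynomials satisfy $P_j'(0)^2\le j$. Expansion in them shows that any polynomial $P$ of degree at most $d$ satisfies

$$P'(0)^2\le\sum_{j\le d}(2j+1)j\cdot\tfrac12\int_{-1}^1P^2\le3d^3\cdot\tfrac12\int_{-1}^1P^2.$$

Rescaling the interval completes the proof. ∎

The last lemma allows one observation, perturbed repeatedly by artificial noise, to stand in for many repetitions of a stage. Given $Y$, define

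$$\tilde Y=\eta Y+(1-\eta^2)^{1/2}G,\tag{7}$$

where $\eta$ is uniform on $[-\eta_0,\eta_0]$ and $\eta,G,Y$ are independent.

**LEMMA 5.** *Let $Y\sim N(m,I)$ and $|f|\le H$, where $H\ge e$. Take $\eta_0=\frac14(\log H)^{-1/2}$. If $Ef(\tilde Y)^2\ge1$, then*

$$P\big[E\{f(\tilde Y)^2\mid Y\}\ge\tfrac12\big]\ge\tfrac14e^{-1/4}.$$

PROOF. Write $W$ for the conditional expectation and $\mu=EW\ge1$. Apply (5) for fixed $\eta$, and then the inequalities of Minkowski and Jensen. This gives

$$\|W\|_{L^2}\le\big(E|f(\tilde Y)|^{2+2\eta_0^2}\big)^{1/(1+\eta_0^2)}\le H^{2\eta_0^2}\mu=e^{1/8}\mu.$$

The Paley–Zygmund inequality now gives $P(W\ge\mu/2)\ge e^{-1/4}/4$. ∎

## 5. The duality theorem

We first reduce the construction of a uniformly powerful test to that of cheap trials against a given prior. The division of effort among scales follows an idea of Levin (1987). A *trial* is a procedure built from measurements, so that its power depends on $\theta$ alone. Put $\alpha=(10^5\ell s^2)^{-1}$ and $\ell_1=\log(1/\alpha)$, so that $\ell\le\ell_1\lesssim\ell$.

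**LEMMA 6.** *Let $\sigma>0$, $\Gamma\ge1$ and $\Theta=\{\theta:|\theta|\ge1,\ \|\theta\|^2\le s^2\sigma\}$. Suppose that for every prior $\pi$ on $\Theta$ there is a bounded measurable function $R\le s^2\sigma$ with the following properties:*

(i) *$\int R\,d\pi\ge\sigma$;*

(ii) *if $\lambda\ge\sigma/2$ and $\pi(R\ge\lambda)>0$, then some $r$-stage trial of size $\Gamma/\lambda$ and level $2\alpha$ has average power at least $1/40$ under $\pi(\cdot\mid R\ge\lambda)$.*

*Then $N_r\lesssim\ell^2\Gamma/\sigma$.*

PROOF. Take the measurement $(80/\sigma,C_*)$, and reject if $|Y|^2>20s$. By Markov's inequality and (4), this test has level $1/20$, and power at least $19/20$ whenever $\|\theta\|^2>s^2\sigma$. It remains to deal with $\Theta$, which we may suppose nonempty.

Let $\lambda$ range over the numbers $2^{i-1}\sigma\le s^2\sigma$, $i\ge0$. There are at most $4\ell$ of them. Since

$$R\le\sigma/2+\sum_\lambda\lambda1\{R\ge\lambda\},$$

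one of them satisfies $\lambda\pi(R\ge\lambda)\ge\sigma/(8\ell)$.

Put $n_\lambda=\lceil1280\ell\lambda/\sigma\rceil$. Consider all functions $\sum_\lambda n_\lambda p_\lambda(\theta)$, where $p_\lambda$ is the power of an $r$-stage trial of size $\Gamma/\lambda$ and level $2\alpha$. They form a convex set, because trials may be randomized. They are continuous, because in a trial of size $t$ the Kullback–Leibler divergence between $\theta$ and $\vartheta$ is at most $t\|\theta-\vartheta\|^2/2$.

By (ii), for each $\pi$ one of these functions has integral at least 4. Hence one of them exceeds 3 everywhere on the compact set $\Theta$. Otherwise, separating them from the open convex set $\{f:f>3\}$ of continuous functions would produce a prior under which all their integrals are at most 3.

Run $n_\lambda$ independent copies of each corresponding trial, all in parallel, and reject if any of them rejects. The probability of missing $\theta\in\Theta$ is at most $e^{-3}$. Since $\sum n_\lambda\le5120\ell s^2$, these trials add less than $1/5$ to the level. Their total size is $\sum n_\lambda\Gamma/\lambda\lesssim\ell^2\Gamma/\sigma$. ∎

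**THEOREM 3.** *In the setting of Section 2, for every $r\ge2$,*

$$\frac1{r\omega}\lesssim N_r\le N_2\lesssim\frac{\ell^6}\omega.$$

*In particular $N_2\lesssim r\ell^6N_r$.*

PROOF. In view of Theorem 1, it suffices to verify the hypotheses of Lemma 6 with two stages, $\sigma=\omega$ and $\Gamma\lesssim\ell^4$.

*The function $R$.* Given $\pi$, let $D=\int\theta\theta'd\pi$. Since $\operatorname{tr}D\ge1$, there is $C\in\mathcal C$ with $E\|DC^{1/2}G\|\ge\omega$. For $y\in R^s$ put $u=DC^{1/2}y$, and choose measurably $C_y\in\mathcal C$ with $u'C_yu=\|u\|^2$. Set $a(y)=C_yu/\|u\|$, or $a(y)=0$ if $u=0$. Then

$$|a(y)'\theta|\le\|\theta\|,\qquad a(y)'DC^{1/2}y=\|DC^{1/2}y\|.$$

A measurement $(t,C_y)$, projected on the unit vector $C_y^{1/2}u/\|u\|$, supplies a statistic with law

$$N(t^{1/2}a(y)'\theta,1).\tag{8}$$

If $u=0$, artificial noise does the same. Define

$$R(\theta)=E\{a(G)'\theta\cdot\theta'C^{1/2}G\}.$$

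Then $|R|\le\|\theta\|^2\le s^2\omega$ and $\int R\,d\pi=E\|DC^{1/2}G\|\ge\omega$. This is (i).

*The trial.* Fix $\lambda$ as in (ii), and let $\pi'=\pi(\cdot\mid R\ge\lambda)$. Let $\Lambda=c_1\ell_1^2$, where the absolute constant $c_1\ge1$ will be chosen below. Put

$$b=\Lambda/\lambda,\qquad H=s(2\Lambda)^{1/2},\qquad\eta_0=\tfrac14(\log H)^{-1/2},\qquad\kappa^2=2\log(64H^2/\alpha),$$

$$m_\theta=b^{1/2}C^{1/2}\theta,\qquad f_\theta(y)=b^{1/2}a(y)'\theta.$$

On $\Theta$ we have $|f_\theta|\le b^{1/2}\|\theta\|\le H$.

The first stage is the measurement $(b,C)$, which gives $Y\sim N(m_\theta,I)$. Reject if $L(Y)>1/\alpha$, where $L$ is the mixture likelihood ratio for $\pi'$.

For each $h\in\{\frac12,1,2,4,\dots\}$ with $h\le H$, generate $16h^2$ copies of $\tilde Y$ from (7), independently given $Y$. For each copy $y$, the second stage makes the measurement $(b\kappa^2/h^2,C_y)$. By (8), this supplies a statistic with law $N(\kappa f_\theta(y)/h,1)$. Reject if any of these statistics has absolute value at least $\kappa$.

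There are at most $32H^2$ such statistics, so the level is at most $2\alpha$. The size is at most

$$b\{1+16\kappa^2(2+\log_2H)\},$$

which is of order at most $\ell^4/\lambda$ once $c_1$ is fixed.

*The alternatives that are detected.* Define

$$\Theta_1=\{\theta:P_\theta(L(Y)>1/\alpha)>\tfrac12\},\qquad\Theta_2=\{\theta:E_\theta f_\theta(\tilde Y)^2\ge1\}.$$

On $\Theta_1$ the power exceeds $1/2$. For $\theta\in\Theta_2$, suppose that the event in Lemma 5 occurs. From

$$f_\theta^2\le\tfrac14+4\sum_hh^21\{|f_\theta|\ge h\}$$

we obtain $\sum_h16h^2P\{|f_\theta(\tilde Y)|\ge h\mid Y\}\ge1$. With conditional probability at least $1-e^{-1}$, some copy $y$ at some scale $h$ then has $|f_\theta(y)|\ge h$. Its statistic causes rejection with probability at least $1/2$. The power on $\Theta_2$ is therefore at least

$$\tfrac18e^{-1/4}(1-e^{-1})>\tfrac1{20}.$$

*The remaining alternatives.* To prove (ii), it is now enough to show $\pi'(\Theta_1\cup\Theta_2)\ge1/2$. Suppose not, and let $\pi''$ be $\pi'$ conditioned on the complement. By Lemma 3, $\pi''$ satisfies the assumption of Lemma 4 with $H_2=8/\alpha$. Write

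$$f_\theta=z_\theta'\varphi,\qquad\varphi=C_*^{-1/2}a,\qquad z_\theta=b^{1/2}C_*^{1/2}\theta.$$

By (4), $|\varphi|\le s^{1/2}$ and $|z_\theta|\le H$, so we may take $H_1=s^{1/2}H$.

Consider $\Phi(\eta)=\int Ef_\theta(\eta m_\theta+G)\,d\pi''$. Because $\pi''(\Theta_2)=0$, Jensen's inequality shows that the average of $\Phi^2$ on $[-\eta_0,\eta_0]$ is at most one. On the other hand,

$$\Phi'(0)=\int E\{f_\theta(G)\,m_\theta'G\}\,d\pi''=b\int R\,d\pi''\ge\Lambda.$$

Lemma 4 applies with $d\lesssim\ell_1+\log c_1$, and gives

$$c_1\ell_1^2\le16d^{3/2}(\log H)^{1/2}\lesssim(\ell_1+\log c_1)^2.$$

The implied constant does not depend on $c_1$. For a sufficiently large absolute $c_1$ this is a contradiction, and the theorem is proved. ∎

The same reduction gives the one-stage bound, and with it the consequences of Theorem 2.

**THEOREM 4.** *In the setting of Section 2, $1/\tau\lesssim N_1\lesssim\ell^3/\tau$. Hence $N_1\lesssim\ell^4gN_\infty$ in each case of Theorem 2. In particular, if $\mathcal M$ is the convex hull of $p$ matrices, then*

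$$\frac1{\tau\ell\log2p}\lesssim N_\infty\le N_1\lesssim\frac{\ell^3}\tau.$$

PROOF. Only the upper bound on $N_1$ remains. Apply Lemma 6 with $\sigma=\tau$. Given $\pi$, let $D=\int\theta\theta'd\pi$ and let $C$ attain $\tau(D)$. The matrix $A=C^{1/2}DC^{1/2}/\tau(D)$ is nonnegative definite and has Frobenius norm one. Put $R(\theta)=\theta'C^{1/2}AC^{1/2}\theta$. Then $R\le\|\theta\|^2$ and $\int R\,d\pi=\tau(D)\ge\tau$.

Take the measurement $(64\ell_1/\lambda,C)$, and reject if $Y'AY-\operatorname{tr}A\ge4\ell_1$. By Laurent and Massart (2000, Lemma 1),

$$P(G'AG-\operatorname{tr}A\ge2x^{1/2}+2x)\le e^{-x},$$

so the level is at most $\alpha$. If $R(\theta)\ge\lambda$, the statistic has mean $\mu\ge64\ell_1$ and variance at most $2+4\mu$. Chebyshev's inequality gives power greater than $1/2$. Lemma 6 thus applies with $\Gamma=64\ell_1$. ∎

A gain from adaptation that is polynomial in $s$ therefore requires a very large design space. With single responses it also requires nuisance parameters. We finish by showing that such gains occur.

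## 6. The value of further stages

**THEOREM 5.** *Among the models of Section 2:*

(a) *for every $s$ there is a single-response model with $N_1\gtrsim s^{1/4}N_2$;*

(b) *for every $r\ge2$ there is a model, with multiple responses allowed and $s\lesssim r^{24}$, such that $N_r\lesssim(\log r)^{1/2}/(r\omega)$. In this model, for all $j\ge1$,*

$$N_j\gtrsim\frac r{j(\log r)^{1/2}}\,N_r.$$

PROOF OF (a). Let $\theta$ be the main effects of a $2^s$ factorial. The general mean and all interactions are nuisance parameters. Besides the factorial runs, allow for each unit vector $u$ a run with mean $s^{1/4}u'\theta$.

Under a factorial design with positive weights $w_x$, the estimate of $u'\theta$ has variance

$$\sum_x(2^{-s}u'x)^2/w_x\ge\Big(2^{-s}\sum_x|u'x|\Big)^2\ge\tfrac13.$$

The last step uses Hölder's inequality, since $u'x$ has second moment one and fourth moment at most three. Thus $J\le3I$ for these designs, and by monotonicity for all factorial designs. The other runs contribute a matrix of trace at most $s^{1/2}$. Consequently $\tau\le\tau(I/s)\lesssim s^{-1/2}$, and $N_1\gtrsim s^{1/2}$.

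Let $t=c_2s^{1/4}$, with $c_2\ge16$. A first stage with the uniform factorial gives $Y=t^{1/2}\theta+G$. With probability at least $0.9$, both $\theta'G\ge-2|\theta|$ and $|G|\le4s^{1/2}$. For $|\theta|\ge1$, the direction $u=Y/|Y|$ then satisfies

$$u'\theta\ge\tfrac1{10}\min\{1,(t/s)^{1/2}\}.$$

A second stage of size $t$ at $u$ gives a normal statistic with variance one and mean at least $c_2^{1/2}/10$. Under the hypothesis its mean is zero. Taking $c_2$ large shows $N_2\lesssim s^{1/4}$. ∎

PROOF OF (b). The second assertion follows from the first by Theorem 1. For bounded $r$ any fixed model will do, so we may suppose $r$ large. The construction is modelled on the trees which separate sequential from ordinary complexity in Rakhlin, Sridharan and Tewari (2015). Put

$$T=r-1,\qquad d=T^3,\qquad q=dT=T^4,\qquad\gamma=T^2,$$

and let $s$ be the least power of two not below $100q^6$.

*A system of vectors.* Index the coordinates of $R^s$ by the elements $z$ of the field of order $s$. To each polynomial $P(z)=\sum_{i=0}^{3q+2}a_iz^{2i+1}$ attach the unit vector with coordinates $s^{-1/2}(-1)^{\operatorname{Tr}P(z)}$. Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38) states that

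$$\Big|\sum_z(-1)^{\operatorname{Tr}P(z)}\Big|\le(\deg P-1)s^{1/2}$$

when $\deg P$ is odd. Distinct vectors therefore have inner products of absolute value at most $q^{-2}$.

Fixing $a_2,a_3,\dots$ divides the vectors into $s^{3q+1}$ groups of size $s^2$. If $x$ is uniform in a group, then

$$E(x'\theta)^2=|\theta|^2/s,\qquad E(x'\theta)^4\le3|\theta|^4/s^2.\tag{9}$$

The first relation follows by averaging over $a_0$. For the second, a product of four coordinates has nonzero mean only if $\sum z_i=\sum z_i^3=0$. This implies $(z_1+z_2)(z_1+z_3)(z_2+z_3)=0$, so the $z_i$ coincide in pairs.

Form a tree of depth $T$ in which each internal node has $d$ groups of its own. A child of a node is a choice of one vector $x$ and one sign $\epsilon_x$ from each of its groups. There are at most $(2s^2)^q\le s^{3q}$ internal nodes, so enough groups are available. A leaf $v$ determines $q$ signed vectors along its path. Put $u_v=q^{-1/2}\sum\epsilon_xx$, and note that $|u_v|^2\le2$.

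*The model.* Give each vector $x$ a nuisance parameter $\nu_x$. There are three kinds of run, all with independent errors of unit variance:

- a calibration run, which observes every $\nu_x$;
- for each $x$, a run with mean $q^{1/2}(x'\theta+\nu_x)$;
- for each leaf $v$, a run with mean $\gamma^{1/2}u_v'\theta$.

A design with respective weights $\xi_0,\xi_x,\xi_v$ has

$$J=\sum_xw_xxx'+\gamma\sum_v\xi_vu_vu_v',\qquad w_x^{-1}=\xi_0^{-1}+(q\xi_x)^{-1}.$$

Thus $w_x\le1$ and $\sum w_x\le q$. Near orthogonality gives $\sum w_xxx'\le2I$. For every $y$, therefore,

$$\|y\|^2\le q\max_x(x'y)^2+\gamma\max_v(u_v'y)^2,\qquad\|y\|^2\le4\gamma|y|^2.\tag{10}$$

*The dual value.* A centred normal vector with covariance $J$ can be written as $S+S^*$, where $S=\sum w_x^{1/2}g_xx$, the $g_x$ are independent standard normal, and $E|S^*|^2\le2\gamma$. By (10), $E\|S^*\|^2\lesssim q$.

Put $\zeta_x=w_x^{1/2}g_x$ and write $x'S=\zeta_x+e_x$. Each $e_x$ is normal with variance at most $q^{-3}$, and the logarithm of the number of vectors is of order $q\log q$. Also, for $t\ge2$,

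$$\sum_xP(\zeta_x^2>t)\le2\sum_xw_xe^{-t/2}\le2qe^{-t/2}.$$

It follows that

$$E\max e_x^2\lesssim q^{-2}\log q,\qquad E\max\zeta_x^2\lesssim\log q.\tag{11}$$

Call a node *heavy* if the vectors belonging to it and to its descendants have total weight $\sum w_x\ge q^{-3}$. At most $q^5$ nodes are heavy. Split the sum $\sum\epsilon_x\zeta_x$ along a path at its last heavy node, if there is one.

The part above this node is one of at most $q^5$ normal variables, each of variance at most $q$. The maximum of their squares has expectation $\lesssim q\log q$. The part at the node is at most $d\max|\zeta_x|$ in absolute value. The remaining part is at most $qZ$, where $Z=\max\{|\zeta_x|:w_x<q^{-3}\}$. Since

$$EZ^4\le3\sum_{w_x<q^{-3}}w_x^2\le3q^{-2},$$

we have $E(qZ)^2\lesssim q$. Together with (11), these estimates give

$$E\max_v(u_v'S)^2\lesssim q^{-1}d^2\log q.$$

Now $\gamma d^2/q=q$, so (10) yields $E\|S\|^2\lesssim q\log q$. Decreasing the covariance cannot increase an expected norm. Hence

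$$\omega\le\omega(I/s)\lesssim T^2(\log T)^{1/2}/s.\tag{12}$$

*An $r$-stage test.* Let $n=c_3s/T^3$, where $c_3\ge1$ is a large absolute constant. For large $r$ we have $n\le s$. Spend $n/3$ on calibration in the first stage.

In each of stages $1,\dots,T$, starting at the root, draw one vector $x$ uniformly from each group of the current node, and spend $n/(3q)$ on it. Subtracting its calibration gives an estimate with law $N(x'\theta,6/n)$. The error is independent of everything used so far. Let $\epsilon_x$ be the sign of this estimate, and move to the child so determined.

Given $x$ and the earlier choices,

$$E(\epsilon_xx'\theta)\gtrsim|x'\theta|\min\{1,n^{1/2}|x'\theta|\}.$$

By (9) and the Paley–Zygmund inequality, $|x'\theta|\ge|\theta|(2s)^{-1/2}$ with probability at least $1/12$. For $|\theta|\ge1$, each of the $q$ terms $\epsilon_xx'\theta$ therefore has, given the earlier choices, mean $\gtrsim|\theta|n^{1/2}/s$ and second moment $|\theta|^2/s$. Since $qn/s=c_3T$ is large, Chebyshev's inequality for the martingale part shows that the leaf $v$ reached satisfies

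$$u_v'\theta\gtrsim(qn)^{1/2}/s$$

with probability at least $0.9$.

Spend the last $n/3$ on this leaf. The resulting statistic is normal with variance one. Its mean is zero under the hypothesis, and on the event just described its mean is

$$(n\gamma/3)^{1/2}u_v'\theta\gtrsim nT^3/s=c_3.$$

Thus $N_r\lesssim s/T^3$. Comparison with (12) completes the proof. ∎

Two limitations should be recorded. We have not optimized the powers of $\ell$, and the tests of Section 5 come from a separation argument which gives no efficient algorithm. Also, on general infinite design spaces we have not determined $N_\infty$ up to logarithms. Theorem 5(b) shows that $1/\omega$ cannot be the answer there.
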